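# The Posterior as Its Own Prior: PAC-Bayes Risk Bounds for Stochastic Averages and Majority Votes in Log-Concave Logistic Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In the sample-compression setting, a PAC-Bayes prior may depend on some training examples, provided that they are left out of the empirical risk. We show that, for binary logistic regression with a log-concave prior on $\mathbb R^d$, the Bayesian posterior $P_S$ trained on all $m$ examples can serve as a PAC-Bayes prior with no example left out. For any data distribution and any fixed loss that is 1-Lipschitz in the predicted probability, with probability $1-\delta$ the true and empirical risks of every stochastic average $Q$ differ by

$$O\left(\frac dm+\sqrt{\frac{\mathrm{KL}(Q\|P_S)+\ln(2/\delta)}{m}}\right).$$

The dimension does not appear under the square root. The training loss of the posterior is therefore as accurate as a test set of size $m$, up to a constant factor and a term of order $d/m$. Both terms are necessary. The result also holds for logistic Gaussian process classification, with an empirical effective dimension in place of $d$. It yields a margin bound for the posterior majority vote that has no factor of two and no complexity term under the square root.

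**Keywords:** PAC-Bayes, risk bounds, data-dependent priors, sample compression, logistic regression, Gaussian processes

## 1. Introduction

The PAC-Bayes approach (McAllester, 1999) seeks guarantees for Bayesian learning that remain true when the model is wrong. Its main theorem bounds the gap between true and empirical risk in terms of the divergence from the posterior to a prior chosen before the data are seen. On noisy data, the resulting gap is of order $\sqrt{\mathrm{KL}/m}$. With $d$ parameters, even the best fixed prior can leave a divergence of order $d$.

Laviolette and Marchand (2007) allowed the prior to depend on a *compression sequence* taken from the training data. A longer sequence can bring the prior closer to the posterior, but it leaves fewer examples for estimating the risk. At the extreme, the compression sequence is the whole sample and the prior is the posterior itself. The divergence is then zero, but no example remains and the bound is void.

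We show that this extreme choice is legitimate for Bayesian logistic regression with a log-concave prior, and for logistic Gaussian process classification. For any fixed loss that is 1-Lipschitz in the predicted probability, using every example twice costs an additive term of order $d/m$, where $d$ is the dimension or the effective dimension. The examples are i.i.d., but their distribution is arbitrary. We assume no bound on the inputs or the weights, no curvature, and no correctness of the model.

The difference between $d/m$ and $\sqrt{d/m}$ is polynomial. With $d=\sqrt m$ parameters, the usual bounds locate the risk to within $m^{-1/4}$. Ours locates it to within $O(m^{-1/2})$, as if nothing had been learned from the sample. A correction of order $d/m$ is familiar from asymptotic information criteria (Akaike, 1974; Watanabe, 2010). Here it holds for Lipschitz losses at every sample size, with high probability, and uniformly over distributions.

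The paper is organized as follows. Section 2 gives the definitions and Section 3 reviews earlier bounds. Section 4 states the main result, Theorem 2, and reduces it to a statement about leave-one-out estimates. This reduction is valid for any Bayesian model with likelihood in $(0,1]$. Section 5 completes the proof for logistic models. Section 6 treats posterior predictions and majority votes, and Section 7 gives lower bounds. Section 8 concludes.

## 2. Basic Definitions

An example is a pair $z=(x,y)\in\mathcal X\times\{-1,+1\}$. The training sequence $S=(z_1,\dots,z_m)$ is drawn from $D^m$, where $D$ is arbitrary. We write $S^{-i}$ for $S$ with $z_i$ deleted. The letter $C$ denotes a universal constant whose value may change from line to line.

Let $\lambda(t)=1/(1+e^{-t})$, so that $\lambda'=\lambda(1-\lambda)$. A parameter $w$ defines a real function $w(x)$, jointly measurable in $(w,x)$. It assigns probability $\lambda(w,z)=\lambda(y\,w(x))$ to the label of $z$. Given a prior $P$, the *Bayesian posterior* is

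$$P_S(dw)\ \propto\ P(dw)\prod_i\lambda(w,z_i).$$

**Definition 1** *A log-concave logistic model, with its dimension $d_S$, is either of the following.*

*(A) $\mathcal X=\mathbb R^d$, $w(x)=\langle w,x\rangle$, and $P$ is any log-concave probability measure on $\mathbb R^d$. We set $d_S=d$.*

*(B) $P$ is a centered Gaussian process with kernel $k$. We set $d_S=\operatorname{tr}\big(G(4I+G)^{-1}\big)$, where $G_{ij}=k(x_i,x_j)$.*

Type (A) includes Gaussian priors, Laplace priors, and uniform priors on convex bodies.

A *loss* is a function $\phi:[0,1]\to\mathbb R$ of the probability assigned to the correct label. For a distribution $Q$ on parameters, the true and empirical risks of the stochastic average, or Gibbs classifier, $G_Q$ are

$$R^\phi(G_Q)=\mathop{\mathbf E}_{w\sim Q}\ \mathop{\mathbf E}_{z\sim D}\phi(\lambda(w,z)),\qquad R_S^\phi(G_Q)=\mathop{\mathbf E}_{w\sim Q}\frac1m\sum_{i=1}^m\phi(\lambda(w,z_i)).$$

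For $\phi(p)=1-p$, these are the error rates of the classifier that draws $w$ from $Q$ and then draws a label from the model.

The *posterior prediction* is $f_S(z)=\mathbf E_{w\sim P_S}\lambda(w,z)$. The *majority vote* $B_S$ outputs the more probable value of $\operatorname{sign}w(x)$ under $P_S$, with ties broken arbitrarily. Its true and empirical zero-one risks are $R(B_S)$ and $R_S(B_S)$.

## 3. Earlier Bounds with Fixed and Data-Dependent Priors

Let $\mathrm{kl}$ denote the divergence between Bernoulli distributions. For a data-independent prior $P'$, the theorem of Seeger (2002) states that, with probability $1-\delta$, every $Q$ satisfies

$$\mathrm{kl}\big(R_S(G_Q)\,\|\,R(G_Q)\big)\le\frac1m\Big[\mathrm{KL}(Q\|P')+\ln\frac{m+1}{\delta}\Big].\tag{1}$$

The divergence in (1) cannot be bounded in terms of the dimension, even for thresholds (Livni and Moran, 2020). For compression sequences of a fixed length $\ell$, the theorem of Laviolette and Marchand (2007) has the same form, with $m-\ell$ as denominator and the empirical risk computed on the remaining examples.

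Several results allow priors that depend on the whole sample. Catoni (2007) uses an empirical Gibbs distribution as reference. At inverse temperatures of order $m$, his direct risk bounds multiply the empirical risk by a constant larger than one. Dziugaite and Roy (2018) and Rivasplata et al. (2020) use priors that are differentially private or otherwise insensitive to each example. The posterior $P_S$ need not be insensitive, since one example can move almost all of its mass. Mhammedi et al. (2019) train priors on halves of the sample and obtain bounds that are small when an empirical stability term is small.

Gaps of order $d/m$ are known asymptotically for Gibbs posteriors (Watanabe, 2010; Aminian et al., 2021). They are also known in expectation for regularized minimizers of exp-concave losses (Koren and Levy, 2015). For the logistic loss, the exp-concavity constant degrades exponentially with the norms of the inputs and weights.

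The closest results in form concern *stable* compression schemes, whose output does not change when examples outside the compression set are removed. Building on Campi and Garatti (2023), Garatti and Campi (2026) bound the risk of such a scheme by its empirical risk, plus the fraction of examples that are retained and correctly classified, plus $O(m^{-1/2})$. The posterior $P_S$ generally changes when any example is removed, so these results do not apply to it. We show that it nevertheless behaves like a scheme that retains $O(d_S)$ such examples.

## 4. A PAC-Bayes Theorem for Priors Trained on the Whole Sample

Our main result is the following.

**Theorem 2** *For any log-concave logistic model, any $D$, any 1-Lipschitz loss $\phi$, and any $\delta\in(0,1]$,*

$$\Pr_{S\sim D^m}\left(\forall Q:\ \big|R^\phi(G_Q)-R^\phi_S(G_Q)\big|\le C\left[\frac{d_S}{m}+\sqrt{\frac{\mathrm{KL}(Q\|P_S)+\ln\frac2\delta}{m}}\right]\right)\ge1-\delta .$$

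*The same holds with $\bar d=\mathbf E_{S\sim D^m}d_S$ in place of $d_S$.*

For exact inference, $Q=P_S$ and the divergence vanishes. For approximate inference, $\mathrm{KL}(Q\|P_S)$ is exactly the quantity that variational methods minimize.

In type (B), suppose that the kernel's covariance operator under $D$ is trace class with eigenvalues $\mu_j$. Concavity of $u\mapsto u/(4+u)$ gives $\bar d\le\sum_j\min(1,m\mu_j/4)$. If $\mu_j=O(j^{-2})$, then $\bar d=O(\sqrt m)$. The gap of the posterior is then $O(m^{-1/2})$ in an infinite-dimensional model, whatever the labels.

The rest of this section works in a general Bayesian model. Fix a prior $P$ on a measurable space and a measurable likelihood $\Lambda(w,z)\in(0,1]$. Let $P_S$ be the corresponding posterior, and let

$$\pi_i=\mathop{\mathbf E}_{w\sim P_{S^{-i}}}\Lambda(w,z_i)$$

be the leave-one-out probability of $z_i$. Fix a measurable $\kappa(w,z)\in[0,1]$, put $\psi=\kappa\Lambda$, and define

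$$\Psi(w)=\mathop{\mathbf E}_{z\sim D}\psi(w,z),\qquad Y=\sum_i\psi(w,z_i),\qquad \widetilde Y=\sum_i\kappa(w,z_i)\,\pi_i .$$

We write $\mathbf E_n$ and $\Pr_n$ for expectation and probability when $S\sim D^n$ and $w\sim P_S$.

The first lemma combines exchangeability with the importance-sampling formula for Bayesian cross-validation (Gelfand et al., 1992). In compression terms, it treats $w$ as a message drawn from the prior attached to the sequence $S^{-i}$.

**Lemma 3** *For any $n\ge1$ and any measurable $F\ge0$,*

$$\mathbf E_{n-1}\big[\Psi(w)F(S,w)\big]=\frac1n\,\mathbf E_n\sum_{i=1}^n\kappa(w,z_i)\,\pi_i\,F(S^{-i},w).$$

**Proof** For each $i$, the left side equals

$$\mathop{\mathbf E}_{S\sim D^n}\int\kappa(w,z_i)\Lambda(w,z_i)F(S^{-i},w)\,P_{S^{-i}}(dw).$$

By Bayes' rule, $\Lambda(w,z_i)P_{S^{-i}}(dw)=\pi_iP_S(dw)$. Average over $i$. ■

The next theorem shows that if $Y$ is close to its leave-one-out version $\widetilde Y$, then it is close to $m\Psi$.

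**Theorem 4** *Let $\alpha\ge0$ and $\eta\ge32$. Suppose that, for all $1\le n\le2m$, all $\theta\in(0,1/\eta]$, and both signs,*

$$\mathbf E_n\exp\big(\pm\theta(Y-\widetilde Y)-16\theta^2Y\big)\le e^{\theta\alpha}.\tag{2}$$

*Then, with probability at least $1-\delta$ over $S\sim D^m$, every $Q$ satisfies*

$$\mathop{\mathbf E}_{w\sim Q}|Y-m\Psi|\le2\alpha+32\sqrt{m(2K+4)}+8\eta\,(2K+\ln 8m),$$

*where $K=\mathrm{KL}(Q\|P_S)+\ln(2/\delta)$.*

The proof keeps $w$ fixed while deleting or adding examples. At each step, Lemma 3 multiplies the weight of a large deviation by a factor greater than one. Since this weight is bounded, it must have been small at the start.

**Proof** We first show that, for $s\ge\max(\eta,4\sqrt m)$,

$$\Pr_m\big(|Y-m\Psi|\ge2\alpha+8s\big)\le16e^{-s^2/(16m)}+4m\,e^{-s/\eta}.\tag{3}$$

We may assume $s\le m$, because $|Y-m\Psi|\le m$. Let $\Psi^+=\max(\Psi,s/m)$. The sets $W_p=\{w:\ p/2<\Psi^+(w)\le p\}$, for $p=2^{-l}\in[s/m,1]$ with $l$ an integer, cover the parameter space. Fix one such $p$ and put

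$$\varrho=\frac{s}{mp}\le1,\qquad\theta=\min\Big(\frac1\eta,\frac\varrho{16}\Big),\qquad\varepsilon=e^{-\theta s},\qquad k=\lfloor s\rfloor .$$

Then $16\theta\le1/2$, $16\theta mp\le s$ and $\theta s\ge1$. Define the overshoots

$$O_\pm=\big(\pm(Y-\widetilde Y)-16\theta Y-\alpha-s\big)_+ .$$

Since $u_+\le e^{\theta u}/\theta$, condition (2) gives

$$\mathbf E_nO_\pm\le\varepsilon/\theta\le s\varepsilon=m\varrho p\varepsilon .$$

*Upward deviations.* For $0\le j\le k$, define on samples of size $m-j$

$$A_j=\{w\in W_p,\ Y\ge m\Psi^++2\alpha+7s-j\},\qquad u_j=\mathbf E_{m-j}\big[\Psi^+I(A_j)\big].$$

On $A_j$ we have $Y\ge m\Psi^++2\alpha+6s$. Hence

$$\widetilde Y\ge(1-16\theta)Y-\alpha-s-O_+\ge m\Psi^++s-O_+\ge(1+\varrho)m\Psi^+-O_+ .$$

Deleting an example lowers $Y$ by at most one. So, for $j<k$, $(S,w)\in A_j$ implies $(S^{-i},w)\in A_{j+1}$ for every $i$. Lemma 3 with $F=I(A_{j+1})$, together with $\Psi^+\ge\Psi$ and $\widetilde Y\ge0$, gives

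$$u_{j+1}\ge\frac1m\mathbf E_{m-j}\big[\widetilde Y I(A_j)\big]\ge(1+\varrho)u_j-\varrho p\varepsilon .$$

Equivalently, $u_{j+1}-p\varepsilon\ge(1+\varrho)(u_j-p\varepsilon)$. Since $u_k\le p$, we obtain

$$u_0\le p\varepsilon+p(1+\varrho)^{-k}.\tag{4}$$

*Downward deviations.* Now define, on samples of size $m+j$,

$$A_j=\{w\in W_p,\ Y\le m\Psi^+-2\alpha-7s+j\},\qquad u_j=\mathbf E_{m+j}\big[\Psi^+I(A_j)\big].$$

On $A_j$ we have $Y\le mp$. We also have $\Psi^+=\Psi$, because $Y\ge0$ forces $m\Psi^+>s$. Hence

$$\widetilde Y\le Y+16\theta Y+\alpha+s+O_-\le m\Psi-s+O_-\le(1-\varrho)m\Psi+O_- .$$

If $(S^{-i},w)\in A_j$ for some $i$, then $(S,w)\in A_{j+1}$. Lemma 3 gives

$$u_j\le\frac1m\mathbf E_{m+j+1}\big[\widetilde YI(A_{j+1})\big]\le(1-\varrho)u_{j+1}+\varrho p\varepsilon .$$

Since $1-\varrho\le(1+\varrho)^{-1}$, inequality (4) holds again.

*Summing over $p$.* In both cases $\Pr_m(A_0)\le2u_0/p$. Moreover,

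$$(1+\varrho)^{-k}\le2^{-\varrho s/2}\le e^{-\varrho s/16},\qquad \varepsilon\le e^{-\varrho s/16}+e^{-s/\eta}.$$

Therefore

$$\Pr_m(A_0)\le4\exp\big(-2^ls^2/(16m)\big)+2e^{-s/\eta}.$$

Sum over both directions and over the at most $m$ values of $l$. Using $s^2\ge16m$ and $|m\Psi^+-m\Psi|\le s$, we obtain (3).

*Change of measure.* For $u\ge0$, let $s(u)=4\sqrt{m(u+4)}+\eta(u+\ln8m)$, which is concave and increasing. Let $\xi$ be the least $u\ge0$ such that $|Y-m\Psi|\le2\alpha+8s(u)$. By (3), $\Pr_m(\xi>u)\le e^{-u}$, so $\mathbf E_me^{\xi/2}\le2$.

By Markov's inequality, $\mathbf E_{w\sim P_S}e^{\xi/2}\le2/\delta$ with probability at least $1-\delta$. On that event, the inequality

$$\mathbf E_Q\,g\le\mathrm{KL}(Q\|P_S)+\ln\mathbf E_{P_S}e^g$$

gives $\mathbf E_Q\,\xi\le2K$ for every $Q$. Jensen's inequality applied to $s(\cdot)$ completes the proof. ■

## 5. Leave-One-Out Estimates in Logistic Models

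We now verify condition (2). The first step is one-dimensional. It bounds the amount by which an example raises its own predicted probability.

**Lemma 5** *Let $f$ be a log-concave probability density on $\mathbb R$. Put $\pi=\mathbf E_f\lambda$, $q=f\lambda/\pi$, $b=\mathbf E_q\lambda$ and $c=\mathrm{Cov}_q(\lambda(t),t)$. Then $0\le b-\pi\le2c$.*

**Proof** We have $b-\pi=\mathrm{Var}_f(\lambda)/\pi>0$. For the upper bound, write $g=b-\pi$ and $\bar b=1-b$.

*Truncated exponentials.* Suppose first that $f(t)=\beta e^{\beta(t-\tau)}I(t\le\tau)$ with $\beta>0$. Fix $\beta$ and regard all quantities as functions of $\tau$. Put $h=q(\tau)$ and $\Delta=\lambda(\tau)-b\ge0$.

On $(-\infty,\tau)$ we have $dq/dt=(\beta+1-\lambda)q$. Integrating this against $1$ and against $t-\mathbf E_qt$ gives

$$h=\beta+\bar b,\qquad h\,(\tau-\mathbf E_qt)=1-c .$$

For a fixed function $u$, we have $\frac{d}{d\tau}\mathbf E_qu=h\,(u(\tau)-\mathbf E_qu)$. Also $d\pi/d\tau=\beta(\lambda(\tau)-\pi)$. It follows that

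$$\frac{dc}{d\tau}=\Delta(1-c)-hc,\qquad\frac{dg}{d\tau}=\bar b\Delta-\beta g .$$

Thus $J=2c-g$ satisfies

$$\frac{dJ}{d\tau}+(\Delta+h)J=\Delta(2-g-\bar b)-\bar bg\ \ge\ \Delta-\bar bg,\tag{5}$$

where we used $g+\bar b=1-\pi\le1$.

We claim that $\Delta\ge\bar bg$. First, $\pi=\beta\lambda(\tau)/h\ge\beta b/(\beta+1)$, so $g\le b/(\beta+1)$. Second, $q/(1-\lambda)$ is proportional to $e^{(\beta+1)t}$ on $(-\infty,\tau]$. Jensen's inequality therefore gives

$$\frac1{\bar b}\le\mathbf E_q\frac1{1-\lambda}=\frac{h}{(\beta+1)(1-\lambda(\tau))}.$$

Hence $\Delta=\bar b-(1-\lambda(\tau))\ge\bar b\,b/(\beta+1)\ge\bar bg$, as claimed.

The right side of (5) is thus nonnegative. Since $J\ge-1$ and $\Delta+h\ge\beta$, integration gives $J(\tau)\ge-e^{-\beta(\tau-\tau_0)}$ for every $\tau_0<\tau$. Letting $\tau_0\to-\infty$ yields $J\ge0$.

*General densities.* We use a classical sign-change argument (Karlin and Studden, 1966). For each $\beta$ there is a unique $\tau$, continuous in $\beta$, for which the truncated exponential has the same $\pi$ as $f$. Let $b_\beta$ be its value of $b$.

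As $\beta\to\infty$, the variance tends to zero and $b_\beta\to\pi$. As $\beta\to0$, we have $\pi(1-b_\beta)=\mathbf E\lambda'\le\beta$, so $b_\beta\to1$. Since $\pi<b<1$, some truncated exponential $f^*$ has the same $\pi$ and $b$ as $f$. Thus $f-f^*$ is orthogonal to $1$, $\lambda$ and $\lambda^2$.

By log-concavity, $\{t<\tau:f(t)>f^*(t)\}$ is an interval with endpoints $-\infty\le t_1\le t_2\le\tau$. If it is empty, take $t_1=t_2=\tau$. Put $p_1=\lambda(t_1)$, $p_2=\lambda(t_2)$ and $p_3=\lambda(\tau)$. Then, almost everywhere,

$$(f-f^*)\,(\lambda-p_1)(\lambda-p_2)(\lambda-p_3)\ge0.\tag{6}$$

If $p_1=0$ or two of the $p_j$ coincide, the cubic in (6) can be replaced by a nonzero polynomial of degree at most two. Orthogonality then forces $f=f^*$ almost everywhere.

Otherwise, note that $\pi c=\mathbf E_fN(\lambda)$ with $N(p)=p(p-b)\ln\frac p{1-p}$, and that

$$N'''(p)=\frac2p+\frac b{p^2}+\frac2{1-p}+\frac{1+\bar b}{(1-p)^2}+\frac{2\bar b}{(1-p)^3}>0 .$$

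Let $T$ be the quadratic that interpolates $N$ at $p_1,p_2,p_3$. Then $N(p)-T(p)$ has the sign of $\prod_j(p-p_j)$. By orthogonality and (6),

$$\int(f-f^*)N(\lambda)=\int(f-f^*)\big(N(\lambda)-T(\lambda)\big)\ge0 .$$

Hence $c$ is at least its value for $f^*$, which is at least $g/2$. ■

The covariances in Lemma 5 act as leverages: they are nonnegative, and we will see that their sum is at most $d_S$. For a sequence $S$ of any length $n$, write

$$t_i=y_iw(x_i),\qquad\lambda_i=\lambda(t_i),\qquad b_i=f_S(z_i),\qquad\pi_i=f_{S^{-i}}(z_i),$$

and let $H(w)=\sum_i(\sqrt{\lambda_i}-\sqrt{b_i})^2$.

**Lemma 6** *In a log-concave logistic model, the following hold for every $S$, with expectations over $w\sim P_S$.*

*(i) $b_i\ge\pi_i$ for all $i$, and $\sum_i(b_i-\pi_i)\le2d_S$.*

*(ii) $\mathbf EH\le d_S/2$ and $\sum_i\mathrm{Var}(\lambda_i)\le2d_S$.*

*(iii) $\mathbf Ee^{\theta H}\le e^{\theta d_S}$ for $0\le\theta\le1/4$.*

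*(iv) $\mathbf E\exp\sum_i\big(a_i(\lambda_i-b_i)-2a_i^2\lambda_i\big)\le1$ for all constants $a_i\in[-1/4,1/4]$.*

**Proof** We may assume that $t_i=\langle w,v_i\rangle$ in a Euclidean space, and that the prior has a smooth density $e^{-V}$ whose Hessian $\nabla^2V$ lies between two positive multiples of the identity.

In type (A), convolve $P$ with $N(0,\epsilon I)$, reweight by $e^{-\epsilon\|w\|^2}$, and let $\epsilon\to0$. All four claims involve only bounded continuous functions of $w$, so they pass to the weak limit. In type (B), only the law of $(t_1,\dots,t_n)$ matters. We take $w$ standard normal in $\mathbb R^n$ and $\langle v_i,v_j\rangle=y_iy_jG_{ij}$. With $M=\frac14\sum_iv_iv_i^\top$, we then have $d_S=\operatorname{tr}(I-(I+M)^{-1})$.

The posterior density is proportional to $e^{-U}$, where $U=V-\sum_i\ln\lambda_i$. Integration by parts gives $\mathrm{Cov}(\nabla U,w)=I$ and $\mathrm{Cov}(\nabla U)=\mathbf E\nabla^2U$. Put $c_i=\mathrm{Cov}(\lambda_i,t_i)$. The trace of the first identity is

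$$\sum_ic_i=\operatorname{tr}I-\mathbf E\langle\nabla V(w),w-\mathbf Ew\rangle .$$

In type (A), the last expectation is nonnegative by convexity. In type (B), it equals $\operatorname{tr}\mathrm{Cov}(w)$, and the matrix Cauchy–Schwarz inequality gives

$$\mathrm{Cov}(w)\succeq(\mathbf E\nabla^2U)^{-1}\succeq(I+M)^{-1}.$$

In both cases,

$$\sum_ic_i\le d_S.\tag{7}$$

(i) If $v_i=0$, then $b_i=\pi_i$. Otherwise $t_i$ has a log-concave density under $P_{S^{-i}}$, because marginals preserve log-concavity (Prékopa, 1973). Apply Lemma 5 and (7).

(ii) Let a tilde denote an independent copy. Since $\ln\lambda$ is increasing and 1-Lipschitz,

$$2c_i=\mathbf E(\lambda_i-\tilde\lambda_i)(t_i-\tilde t_i)\ge\mathbf E(\lambda_i-\tilde\lambda_i)\ln\frac{\lambda_i}{\tilde\lambda_i}\ge4\,\mathbf E\Big(\sqrt{\lambda_i}-\sqrt{\tilde\lambda_i}\Big)^2=8\,\mathrm{Var}\sqrt{\lambda_i}.$$

Also,

$$\mathbf E\big(\sqrt{\lambda_i}-\sqrt{b_i}\big)^2=2\sqrt{b_i}\,\big(\sqrt{b_i}-\mathbf E\sqrt{\lambda_i}\big)\le2\,\mathrm{Var}\sqrt{\lambda_i}.$$

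So $\mathbf EH\le d_S/2$ by (7). The second claim follows from $(\lambda_i-b_i)^2\le4(\sqrt{\lambda_i}-\sqrt{b_i})^2$.

For the last two claims we use the inequality of Brascamp and Lieb (1976). It states that $\mathrm{Var}(g)\le\mathbf E\langle\nabla g,(\nabla^2U)^{-1}\nabla g\rangle$ under any smooth density proportional to $e^{-U}$ with $\nabla^2U\succ0$.

Reweight $P_S$ by $\exp\sum_i\chi_i(t_i)$, where the $\chi_i$ are bounded and smooth with $\chi_i''\le\lambda'/2$. Since $(-\ln\lambda)''=\lambda'$, the new Hessian is positive definite and dominates $\frac12\sum_i\lambda'(t_i)v_iv_i^\top$. By Cauchy–Schwarz, the reweighted measure satisfies

$$\mathrm{Var}\sum_ig_i(t_i)\le2\,\mathbf E\sum_i\frac{g_i'(t_i)^2}{\lambda'(t_i)}.\tag{8}$$

(iii) For $g_i=(\sqrt\lambda-\sqrt{b_i})^2$, direct calculation gives

$$(g_i')^2=\lambda(1-\lambda)^2g_i\le\lambda'g_i,$$

$$g_i''=\lambda'(1-2\lambda)+\tfrac12\sqrt{b_i\lambda}\,(1-\lambda)(3\lambda-1)\le2\lambda' .$$

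So (8) applies with $\chi_i=\theta g_i$ for $0\le\theta\le1/4$. It shows that $\Gamma(\theta)=\ln\mathbf Ee^{\theta H}$ satisfies $\Gamma''\le2\Gamma'$. Hence $\Gamma'\le e^{1/2}\,\mathbf EH\le d_S$ on this interval, and we integrate.

(iv) For $\tau\in[0,1]$, let $A_i(\tau)=\frac12\ln(1+2\tau a_i)$. Then $|A_i|\le1/2$ and $A_i''=-2(A_i')^2$. Put $\Gamma(\tau)=\ln\mathbf E\exp\sum_iA_i(\tau)\lambda_i$, and let the subscript $\tau$ denote the reweighted measure. Since $|\lambda''|\le\lambda'\le\lambda$, inequality (8) applies and gives

$$\Gamma''=\sum_iA_i''\,\mathbf E_\tau\lambda_i+\mathrm{Var}_\tau\sum_iA_i'\lambda_i\le\sum_i\big(A_i''+2(A_i')^2\big)\mathbf E_\tau\lambda_i=0 .$$

Thus $\Gamma(1)\le\Gamma'(0)=\sum_ia_ib_i$. The claim follows because $A_i(1)\ge a_i-2a_i^2$. ■

In type (B), we also need to control the fluctuations of $d_S$.

**Lemma 7** *For $n\le2m$ and $u\in[0,1]$, we have $\mathbf E_{S\sim D^n}e^{ud_S}\le e^{4u\bar d}$. Moreover, $\bar d\le2d_S+2\ln(1/\delta)$ with probability at least $1-\delta$ over $S\sim D^m$.*

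**Proof** Type (A) is trivial. In type (B), put $B=(I+M)^{-1}$ and $h_i=v_i^\top Bv_i/4<1$. The Sherman–Morrison formula gives

$$d_S-d_{S^{-i}}=\frac{v_i^\top B^2v_i}{4(1-h_i)}.$$

Since $B-B^2=BMB\succeq\frac14Bv_iv_i^\top B$, we have $v_i^\top B^2v_i/4\le h_i-h_i^2$. Therefore

$$0\le d_S-d_{S^{-i}}\le1,\qquad\sum_i(d_S-d_{S^{-i}})\le\sum_ih_i=d_S .$$

Boucheron et al. (2000) show that any nonnegative function of independent variables with these two properties satisfies $\ln\mathbf Ee^{ud_S}\le(e^u-1)\mathbf Ed_S$ for all real $u$.

The same two properties imply that $\mathbf Ed_S$ is nondecreasing in $n$ and that $\mathbf Ed_S/n$ is nonincreasing. So $\mathbf Ed_S\le2\bar d$ for $n\le2m$, and the first claim follows from $e^u-1\le2u$. The second follows from Markov's inequality with $u=-1$. ■

To handle majority votes later, we allow one or two independent draws from the posterior. For $r\in\{1,2\}$ and $L\ge1$, call $\kappa:(0,1)^r\to[0,1]$ *$L$-regular* if

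$$|\kappa(p)-\kappa(p')|\le L\sum_{j=1}^r\frac{|p_j-p_j'|}{\max(p_j,p_j')}.$$

This holds in particular if $\kappa$ is $L$-Lipschitz in each variable.

**Lemma 8** *Consider a log-concave logistic model and an $L$-regular $\kappa$. For $\mathbf w=(w_1,\dots,w_r)$, let $\psi(\mathbf w,z)=\kappa(p)\prod_jp_j$, where $p_j=\lambda(w_j,z)$. With probability at least $1-\delta$, every distribution $Q$ on $r$-tuples satisfies*

$$\mathop{\mathbf E}_{\mathbf w\sim Q}\Big|\mathop{\mathbf E}_{z\sim D}\psi(\mathbf w,z)-\frac1m\sum_i\psi(\mathbf w,z_i)\Big|\le C\left[\sqrt{\frac Km}+\frac{L\,(d_S+K+\ln m)}m\right],$$

*where $K=\mathrm{KL}(Q\|P_S^{\otimes r})+\ln(2/\delta)$. The same holds with $\bar d$ in place of $d_S$.*

**Proof** We apply Theorem 4 to the prior $P^{\otimes r}$ and the likelihood $\prod_j\lambda(w_j,z)$. The posterior is $P_S^{\otimes r}$, and the leave-one-out probabilities are $\pi_i^r$.

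Fix $S$ of length $n\le2m$. Let $\lambda_{ij}=\lambda(w_j,z_i)$ and $u_{ij}=\lambda_{ij}-b_i$. Let $\kappa_i$ and $\psi_i$ be the values of $\kappa$ and $\psi$ at $z_i$, and put

$$\kappa_i^0=\kappa(b_i,\dots,b_i),\qquad a_i=\kappa_i^0b_i^{r-1},\qquad X_i=\sum_j\frac{u_{ij}^2}{\max(\lambda_{ij},b_i)} .$$

The numbers $a_i\in[0,1]$ do not depend on $\mathbf w$. The sum $X=\sum_iX_i$ satisfies $X\le4\sum_jH(w_j)$. We claim that

$$\Big|Y-\widetilde Y-\sum_{i,j}a_iu_{ij}\Big|\le4d_S+3LX,\qquad\sum_{i,j}a_i^2\lambda_{ij}\le4Y+32L^2X.\tag{9}$$

For $r=1$, the $i$th term inside the absolute value is

$$\kappa_i(b_i-\pi_i)+(\kappa_i-\kappa_i^0)u_{i1}.$$

Regularity gives $|(\kappa_i-\kappa_i^0)u_{i1}|\le LX_i$ and $a_i^2\lambda_{i1}\le2\psi_i+2L^2X_i$.

For $r=2$, the $i$th term is

$$\kappa_i(b_i^2-\pi_i^2)+(\kappa_i-\kappa_i^0)\,b_i\,(u_{i1}+u_{i2})+\kappa_iu_{i1}u_{i2}.$$

Regularity gives $b_i|\kappa_i-\kappa_i^0|\le L(|u_{i1}|+|u_{i2}|)$. So this term is at most $2(b_i-\pi_i)+3LX_i$ in absolute value. We also have $|a_i-\kappa_i\lambda_{i2}|\le2L(|u_{i1}|+|u_{i2}|)$. Hence $a_i^2\lambda_{i1}\le2\psi_i+16L^2X_i$, and likewise for $a_i^2\lambda_{i2}$.

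In both cases, summing over $i$ and using Lemma 6(i) proves (9).

Now let $0<\theta\le1/(128L)$. By (9),

$$\pm\theta(Y-\widetilde Y)-16\theta^2Y\le\underbrace{\sum_{i,j}\big(\pm\theta a_iu_{ij}-4\theta^2a_i^2\lambda_{ij}\big)}_{F_1}+\underbrace{4\theta d_S+16\theta L\sum_jH(w_j)}_{F_2}.$$

Given $S$, the $w_j$ are independent. Lemma 6(iv) gives $\mathbf Ee^{2F_1}\le1$, and Lemma 6(iii) gives $\mathbf Ee^{2F_2}\le e^{72\theta Ld_S}$. By Cauchy–Schwarz, $\mathbf Ee^{F_1+F_2}\le e^{36\theta Ld_S}$.

Averaging over $S$ with Lemma 7 proves (2) with $\alpha=144L\bar d$ and $\eta=128L$. Theorem 4 then gives the statement with $\bar d$. The second part of Lemma 7 and a union bound give the statement with $d_S$. ■

**Proof of Theorem 2**

Let $\sigma(p)=(\phi(p)-\phi(0))/p\in[-1,1]$. For $p>p'$,

$$|\sigma(p)-\sigma(p')|\le\frac{|\phi(p)-\phi(p')|}p+|\phi(p')-\phi(0)|\Big(\frac1{p'}-\frac1p\Big)\le\frac{2(p-p')}p .$$

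Hence $\kappa=(1+\sigma)/2$ is 1-regular, and

$$\phi(p)=\phi(0)+2p\,\kappa(p)-p .$$

Apply Lemma 8 with $r=L=1$ to $\kappa$ and to the constant function 1, each with confidence $\delta/2$. Let $K=\mathrm{KL}(Q\|P_S)+\ln(2/\delta)$. If $K\le m$, then $(K+\ln m)/m\le C\sqrt{K/m}$ and the theorem follows. If $K>m$, it holds because the gap is at most one. ■

## 6. Posterior Predictions and Majority Votes

In practice one predicts with $f_S$ or $B_S$ rather than with a random draw. We first treat smooth losses of $f_S$, such as a multiple of the Brier score.

**Corollary 9** *For any log-concave logistic model, any $D$, and any twice differentiable $\phi$ with $|\phi'|,|\phi''|\le1$, with probability at least $1-\delta$,*

$$\Big|\mathop{\mathbf E}_{z\sim D}\phi(f_S(z))-\frac1m\sum_i\phi(f_S(z_i))\Big|\le C\left[\frac{d_S}m+\sqrt{\frac{\ln(2/\delta)}m}\right].$$

**Proof** Let $\epsilon$ denote the bracket, and let $v(z)=\mathrm{Var}_{w\sim P_S}\lambda(w,z)$. By Taylor's formula,

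$$\big|\phi(f_S(z))-\mathbf E_{P_S}\phi(\lambda(w,z))\big|\le v(z)/2 .$$

In view of Theorem 2, it suffices to bound the empirical and true means of $v$ by $C\epsilon$. The empirical mean is at most $2d_S/m$ by Lemma 6(ii).

For independent $w_1,w_2\sim P_S$, we have

$$v(z)=\mathbf E\,\lambda(w_1,z)^2-\mathbf E\,\lambda(w_1,z)\lambda(w_2,z).$$

Apply Lemma 8 to the first term with $r=1$ and $\kappa(p)=p$, and to the second with $r=2$ and $\kappa=1$. As in the proof of Theorem 2, the true and empirical means of $v$ then differ by at most $C\epsilon$. A union bound completes the proof. ■

Laviolette and Marchand (2007) conclude by asking for majority-vote guarantees that improve on twice the Gibbs risk. Margin bounds (Langford and Shawe-Taylor, 2003) remove the factor of two, but on noisy data they keep the complexity under a square root. For the posterior vote, this too can be avoided. The proof uses pairs of voters, an idea found in Lacasse et al. (2007).

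**Theorem 10** *For any log-concave logistic model, any $D$, and any fixed $\gamma\in(0,1/2]$, with probability at least $1-\delta$,*

$$R(B_S)\le\frac1m\sum_iI\Big(f_S(z_i)\le\frac12+\gamma\Big)+C\left[\sqrt{\frac{\ln(2/\delta)}m}+\frac{d_S}{\gamma^2m}+\frac{\ln(2m/\delta)}{\gamma m}\right].$$

**Proof** Let $g_0$ rise linearly from 0 to 1 on $[\frac12,\frac12+\frac\gamma4]$, and let $g_1$ rise linearly from 0 to 1 on $[\frac12+\frac\gamma2,\frac12+\frac{3\gamma}4]$. Extend both by constants. For an example $z$, put $p_j=\lambda(w_j,z)$ with independent $w_1,w_2\sim P_S$, and define

$$T(z)=\mathbf E\big[1-g_1(p_1)\big]+2\,\mathbf E\big[g_1(p_1)(1-g_0(p_2))\big]\ \ge0 .$$

If $B_S$ errs on $z$, then $p_2\le1/2$ with probability at least $1/2$. By independence, $T(z)\ge1$. Thus $R(B_S)\le\mathbf E_{z\sim D}T(z)$.

We can also write

$$T=1+\mathbf E\,g_1(p_1)-2\,\mathbf E\,g_1(p_1)g_0(p_2).$$

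The functions $k_j(p)=g_j(p)/(2p)$ take values in $[0,1]$ and are $(5/\gamma)$-Lipschitz. Apply Lemma 8 to $k_1(p_1)$ and to $k_1(p_1)k_0(p_2)$. With probability at least $1-\delta$,

$$\mathop{\mathbf E}_{z\sim D}T(z)\le\frac1m\sum_iT(z_i)+C\left[\sqrt{\frac{\ln(2/\delta)}m}+\frac{d_S+\ln(2m/\delta)}{\gamma m}\right].$$

It remains to bound $T(z_i)$. If $b_i>\frac12+\gamma$, then $g_1(p_1)<1$ implies $|p_1-b_i|>\gamma/4$. Also, $g_1(p_1)(1-g_0(p_2))>0$ always implies $p_1-p_2>\gamma/4$. Chebyshev's inequality gives

$$T(z_i)\le I\big(b_i\le\tfrac12+\gamma\big)+80\,\mathrm{Var}(\lambda_i)/\gamma^2 .$$

Sum over $i$ using Lemma 6(ii). ■

## 7. Tightness of the Bounds

A single distribution shows which features of these results are necessary.

**Proposition 11** *Let $m\ge d$. Let $x$ be uniform on the standard basis of $\mathbb R^d$, let $y$ be an independent fair sign, and let $\phi(p)=1-p$. Under the log-concave prior with density $\prod_j\lambda'(w_j)$:*

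*(i) $\mathbf E\big[R^\phi(G_{P_S})-R^\phi_S(G_{P_S})\big]\ge d/(10m)$.*

*(ii) $\mathbf E\,\mathrm{KL}(P_S\|P')\ge d/20$ for every $P'$ that does not depend on $S$.*

*(iii) $\mathbf E\big[R(B_S)-R_S(B_S)\big]\ge\frac14\sqrt{d/m}$.*

*Under the uniform prior on $\{-1,1\}^d$, which is not log-concave:*

*(iv) $\mathbf E\big[R^\phi(G_{P_S})-R^\phi_S(G_{P_S})\big]\ge\frac1{20}\sqrt{d/m}$.*

**Proof** Let $n_j$ be the number of examples whose input is the $j$th basis vector, and let $s_j$ be the sum of their labels. Put $u_j=2\lambda(w_j)-1$. Every $w$ has true risk $1/2$ and empirical risk $\frac12-\frac1{2m}\sum_js_ju_j$.

We have $\mathbf E[s_j^2\mid n_j]=n_j$ and

$$\mathbf E\frac{n_j}{n_j+2}\ge\frac{1-e^{-1}}3>\frac15 .$$

Moreover, $\mathbf Es_j^2=m/d$ and $\mathbf Es_j^4\le4(m/d)^2$. Hölder's inequality then gives $\mathbf E|s_j|\ge\frac12\sqrt{m/d}$.

Under the first prior, $\lambda(w_j)$ is uniform on $[0,1]$ and has a Beta posterior. So $u_j$ has posterior mean $s_j/(n_j+2)$ and posterior variance at most $1/(n_j+3)$. The expected gap is therefore $\frac1{2m}\sum_j\mathbf E\frac{n_j}{n_j+2}$, which proves (i).

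For (ii), let $F=\sum_j(s_ju_j/2-n_ju_j^2/8)$. For each fixed $w$, the bound $\cosh a\le e^{a^2/2}$ gives $\mathbf E_Se^F\le1$. The change-of-measure inequality and Jensen's inequality then give

$$\mathbf E\,\mathrm{KL}(P_S\|P')\ge\mathbf E_S\mathbf E_{P_S}F .$$

Since $\mathbf E[u_j^2\mid n_j]\le2/(n_j+2)$ when $w\sim P_S$, the right side is at least $\frac14\sum_j\mathbf E\frac{n_j}{n_j+2}\ge d/20$.

For (iii), the vote outputs the sign of $s_j$ whenever $s_j\ne0$. Its gap is thus $\frac1{2m}\sum_j|s_j|$.

For (iv), the posterior mean of $u_j$ is $\tanh(1/2)\tanh(s_j/2)$. Since $s_j$ is an integer, the gap is at least $\tanh^2(1/2)\sum_j|s_j|/(2m)$, and $\tanh^2(1/2)>1/5$. ■

By (i), the term $d/m$ in Theorem 2 is necessary. The term $\sqrt{\ln(2/\delta)/m}$ is also necessary, for small $\delta\ge 2^{-m}$. Indeed, for the prior concentrated at $(1,\dots,1)$, the gap is a fixed multiple of the mean of $m$ fair signs.

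By (ii), no fixed prior brings the expected divergence in (1) below order $d$, even if it is chosen with knowledge of $D$. At risk $1/2$, a divergence of this size leaves a slack of order $\sqrt{d/m}$.

By (iii), the margin in Theorem 10 cannot be dispensed with. By (iv), Theorem 2 is false for general priors.

## 8. Conclusion

In log-concave logistic models, the Bayesian posterior can be used as a PAC-Bayes prior on the same examples that produced it. For losses that are Lipschitz in the predicted probability, the price is an additive term of order $d_S/m$ under every data distribution. The posterior majority vote inherits a margin bound in which the dimension also enters additively.

The constants in the proofs are large, so the results give rates rather than ready-made numerical certificates. The square-root term does not shrink with the empirical risk, so (1) can be smaller on nearly noiseless data. The results do not cover the logarithmic loss, and we do not know whether the factor $\gamma^{-2}$ in Theorem 10 is optimal.

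Theorem 4 uses neither linearity nor log-concavity. Any Bayesian model in which condition (2) can be verified obtains a bound of the same kind. Probit and multiclass likelihoods are natural next cases.
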